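# Differentially Private Prediction for Exponentially Many Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many classes that are easy to learn cannot be learned under differential privacy. Private prediction avoids this barrier by hiding the model and releasing only its answers to queries, at a cost that grows with the number $T$ of queries. Sample complexity polylogarithmic in $T$ was known for queries that are fixed in advance or drawn from the data distribution, and for adaptive queries to halfspaces. We show that $O(\log T)$ samples suffice to answer $T$ arbitrary adaptive queries for every class of finite VC dimension $d$. At constant accuracy, our predictor uses $\widetilde O(d^{3/2}\log T)$ samples under approximate privacy and $\widetilde O(d^{2}\log T)$ under pure privacy, where we prove that the dependence on $T$ is optimal. The predictor is agnostic, runs in polynomial time given an empirical risk minimization oracle, and extends to real-valued classes.

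## 1 Introduction

Differential privacy [DMNS06] limits what the output of an algorithm can reveal about any one training example. When the output is a model, this can rule out learning altogether: thresholds on the real line have VC dimension one and are not privately learnable [BNSV15, ALMM19].

Many models, however, are only exposed through an interface that labels queries. Dwork and Feldman [DF18] therefore proposed *private prediction*, in which only the answers must be private. Every VC class admits a private predictor for one query [DF18, DF20]. Answering $T$ queries by composition multiplies the sample size by about $\sqrt T$, or by $T$ under pure privacy.

This overhead can be avoided when the queries are benign. If they come from the data distribution, the predictor can learn from them [BTT18, NB20, NNSY23]. If they are arbitrary but fixed in advance, Yan [Yan26] showed that $\widetilde O(d^{3.5}\log^{3.5}T)$ samples suffice for any class of VC dimension $d$. A user who is probing a model will instead choose each query after seeing the previous answers. For such queries, Yan obtained $\widetilde O(d^{5.5}\log T)$ samples for halfspaces in $\mathbb R^d$. For general VC classes, the bounds we are aware of are polynomial in $T$. This leaves the following question: *Can every learnable class be privately predicted on exponentially many adaptively chosen queries?*

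We show that it can, even under pure privacy and with an oracle-efficient algorithm.

**Theorem 1** (Informal version of Theorems 2 and 3). *Fix constant accuracy and confidence. Every binary class of VC dimension $d$ has an oracle-efficient agnostic predictor for $T$ adaptive queries that is $(\varepsilon,\delta)$-private with $\widetilde O(d^{3/2}\log T/\varepsilon)$ samples, and one that is $(\varepsilon,0)$-private with $\widetilde O(d^{2}\log T/\varepsilon)$ samples. For some such class, every $(\varepsilon,0)$-private predictor needs $\Omega(d\log (T/d)/\varepsilon)$ samples.*

In its dependence on $d$ and $T$, Theorem 1 also improves on both bounds of [Yan26]. Only the number of *unlabeled* private examples grows with $T$. The same algorithm handles regression over any class whose Rademacher complexity tends to zero.

The obstacle is that an adaptive analyst can split the set of remaining hypotheses indefinitely, for instance by binary search on a threshold. We construct a bounded potential on version spaces from a small unlabeled sample, and we spend privacy only on queries for which *every* label lowers it. There can be few such queries, however they are chosen. Our main technical result shows that the other queries can be answered without looking at the data.

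### 1.1 Related Work

**Private prediction.** Aggregating models trained on disjoint blocks is standard [DF18, BTT18]. Bassily, Thakkar and Thakurta [BTT18] used the sparse vector technique to pay only for hard queries, as is done for counting queries in [HR10]. Restricting the class by fixing the labels of hard queries is the shrinkage technique of [Yan26]. We use all three ideas, and our contribution is a new criterion for hardness. Everlasting prediction [NNSY23, Ste24] allows unboundedly many queries and also protects the queries, but assumes that at least a fraction of them come from the data distribution. We make no assumption on the queries and protect only the training set.

**Learning with public data.** A small public unlabeled sample makes every VC class privately learnable [BNS13, ABM19]. Block, Bun, Desai, Shetty and Wu [BBDSW24], building on [NRW19], gave oracle-efficient algorithms in this model. We use two of their devices: perturbing an objective by randomly labeled and randomly weighted points, and answering with a hypothesis that depends only on values at public points. In our setting the only public points are the analyst's queries.

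**Perturbations and potentials.** Near-optimizers of a randomly perturbed objective tend to be close to the optimizer [BDGR22, BBDSW24]. Proposition 1 exploits a related effect at a single fresh point. Goel, Hanneke, Moran and Shetty [GHMS23] used distribution-dependent potentials, based on shattering probabilities, to predict with abstention under adversarial injections. Optimizing over mixtures of hypotheses that must hedge between labels is familiar from contextual bandits [AHKLLS14].

## 2 Preliminaries

Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[0,1]$, and let $\ell:[0,1]\times\mathcal Y\to[0,1]$ be convex and $1$-Lipschitz in its first argument. For a distribution $\nu$ on $\mathcal X\times\mathcal Y$ with marginal $\nu_x$, write $L(h)=\mathbb E_\nu\,\ell(h(X),Y)$ and $L^\star=\inf_{f\in\mathcal F}L(f)$. In *binary classification*, functions and labels take values in $\{0,1\}$ and $\ell(u,y)=|u-y|$. Then $L(h)$ is the error of predicting $1$ with probability $h(x)$.

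**Definition 1** (Prediction). A *predictor* receives a dataset $\mathcal D$ of $n$ examples and interacts with an *analyst* for $T$ rounds. In round $t$ it fixes a hidden hypothesis $h_t:\mathcal X\to[0,1]$. The analyst chooses $x_t$ as a function of its own coins and the earlier answers, and receives $h_t(x_t)$.

**Definition 2** (Privacy). A predictor is *$(\varepsilon,\delta)$-private* if for every analyst, all datasets $\mathcal D,\mathcal D'$ that differ in one example, and every set $E$ of transcripts,
$$\mathbb P_{\mathcal D}(E)\le e^\varepsilon\,\mathbb P_{\mathcal D'}(E)+\delta .$$

**Definition 3** (Accuracy). A predictor is *$(\alpha,\beta)$-accurate* if for every $\nu$ and every analyst, when $\mathcal D\sim\nu^n$,
$$\mathbb P\big(L(h_t)\le L^\star+\alpha\text{ for all }t\le T\big)\ge1-\beta .$$

Requiring every $h_t$ to be accurate follows [NNSY23]. It means that a user with a point drawn from $\nu_x$ is served well at any time, whatever was asked before. In realizable classification, rounding $h_t$ at $1/2$ gives Boolean hypotheses with error at most $2\alpha$.

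**Definition 4** (ERM oracle). Given points $x_i$ and functions $\ell_i:[0,1]\to\mathbb R$, the oracle returns a minimizer over $\mathcal F$ of $\sum_i\ell_i(f(x_i))$, breaking ties deterministically.

For binary classes this is weighted empirical risk minimization.

**Definition 5** (Rademacher complexity). With $\xi_i$ independent uniform signs,
$$\mathfrak r_m=\sup_{z_1,\dots,z_m}\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\xi_if(z_i).$$

The sequence $\mathfrak r_m$ is non-increasing, as one sees by averaging over an omitted index. For VC dimension $d$ it is $O(\sqrt{d/m})$ [Wai19]. By the contraction lemma [SB14, Lemma 26.9], $\mathbb E\sup_f\sum_{i\le m}\xi_i\varphi_i(f(z_i))\le m\mathfrak r_m$ for all $1$-Lipschitz functions $\varphi_i$.

We assume that $\mathcal F$ takes values in a finite set, so that all optima below are attained. The size of this set never matters. The assumption is harmless because rounding to a fine grid changes $\mathfrak r_m$ and $L^\star$ by at most the mesh. We ignore measurability, which is automatic on countable domains.

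We use the following standard facts [DR14]. The *sensitivity* of a statistic is its largest change when one record is replaced.

- **Laplace mechanism.** Adding $\mathrm{Lap}(\Delta/\varepsilon_0)$ noise to a statistic of sensitivity $\Delta$ is $(\varepsilon_0,0)$-private.
- **Exponential mechanism.** Sampling $b$ with probability proportional to $e^{-\varepsilon_0u_b/2}$ is $(\varepsilon_0,0)$-private if each $u_b$ has sensitivity $1$.
- **AboveThreshold.** Let $\theta\sim\mathrm{Lap}(2/\varepsilon_0)$ and $\eta_t\sim\mathrm{Lap}(4/\varepsilon_0)$ be independent. For a fixed $\tau$ and adaptively chosen statistics $u_t$ of sensitivity $1$, reporting the first $t$ with $u_t+\eta_t\ge\tau+\theta$ is $(\varepsilon_0,0)$-private.
- **Composition.** An adaptive composition of $N$ mechanisms, each $(\varepsilon_0,0)$-private, is $(N\varepsilon_0,0)$-private. For every $\delta>0$ it is also $\big(\sqrt{2N\ln(1/\delta)}\,\varepsilon_0+N\varepsilon_0(e^{\varepsilon_0}-1),\delta\big)$-private.
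- **Group privacy.** If an $(\varepsilon,\delta)$-private mechanism is run on inputs that differ in at most $s$ records, then $\mathbb E F\le e^{s\varepsilon}(\mathbb E'F+\delta/\varepsilon)$ for every $[0,1]$-valued function $F$ of the output.

**Notation.** We write $L_S$ for the average loss on a sample $S$, $\Delta(V)$ for the finitely supported distributions on $V$, and $u_+=\max\{u,0\}$. In our bounds, $\widetilde O$ hides factors polylogarithmic in $d,m,1/\alpha,1/\beta$ and $1/\delta$, but never in $T$.

## 3 An Algorithm for Private Prediction

The predictor maintains a version space that is safe to publish, and treats each query as follows.

1. Test privately whether every label of the query would lower a potential of the version space.
2. If not, answer with a member of the version space chosen without looking at the data.
3. If so, answer with a noisy average of empirical risk minimizers. Then shrink the version space by privately committing to a label for the query.

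**Version spaces.** Fix a set $B\subset[0,1]$ of $q$ labels and a width $w\ge0$ such that every value taken by $\mathcal F$ is within $w$ of $B$. For binary classes, take $B=\{0,1\}$ and $w=0$. In general one can take $q=\lceil1/(2w)\rceil$. For $b\in B$ and $V\subseteq\mathcal F$, define
$$\rho_b(u)=(|u-b|-w)_+,\qquad V^{x,b}=\{f\in V:\rho_b(f(x))=0\}.$$
For each $x$, the sets $V^{x,b}$ cover $V$. A list $P$ of pairs $(x,b)$ defines the version space $V_P=\bigcap_{(x,b)\in P}\mathcal F^{x,b}$, with $V_\emptyset=\mathcal F$.

**The potential.** For $\pi\in\Delta(\mathcal F)$, let
$$r_b(\pi,z)=\mathbb E_{f\sim\pi}\,\rho_b(f(z)),\qquad \mathrm{sp}(\pi,z)=\min_{b\in B}r_b(\pi,z).$$
We call $\mathrm{sp}(\pi,z)$ the *spread* of $\pi$ at $z$. It is concave in $\pi$. In the binary case it is the weight of the minority label.

A *probe* is a list $W=(z_i,b_i,\xi_i)_{i\le m}$ of points, labels in $B$, and signs. In a *random probe* all entries are independent, $z_i\sim\nu_x$, and $b_i,\xi_i$ are uniform. Given $a\in(0,1)$, define
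$$\Phi_W(V)=\max_{\pi\in\Delta(V)}\ \sum_{i=1}^m\Big(\tfrac12\min\{\mathrm{sp}(\pi,z_i),a\}+\xi_i\,r_{b_i}(\pi,z_i)\Big),\tag{1}$$
with $\Phi_W(\emptyset)=-\infty$. The first term rewards a small amount of disagreement at each point, and the second is a random linear perturbation. The potential can only decrease as $V$ shrinks. For nonempty $V$, the decrease guaranteed by fixing the label of $x$ is
$$\Gamma_W(V,x)=\Phi_W(V)-\max_{b\in B}\Phi_W(V^{x,b}).$$
Lemma 2 below computes a deterministic *vote* $v(W,P,x)\in\{0,1\}$ such that
$$v=1\ \Longrightarrow\ \Gamma_W(V_P,x)\ge a/4,\qquad v=0\ \Longrightarrow\ \Gamma_W(V_P,x)<a/2.\tag{2}$$

---

**Algorithm 1: Private prediction for adaptive queries**

**Input:** parameters $a,m,k,K,R,\varepsilon_0$ and a dataset of $m(k+K)$ examples.

1. Split the data into blocks of size $m$. Turn the first $k$ blocks into probes $W_1,\dots,W_k$ by discarding their labels and drawing the $b_i$ and $\xi_i$ uniformly. Call the other blocks $S_1,\dots,S_K$ and their union $S$. Set $P=\emptyset$.
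2. At the start, and after each change of $P$, begin a new *phase*:
   - Compute some $g_P\in V_P$ from $P$ alone.
   - Compute $f_{P,i}\in\arg\min_{f\in V_P}L_{S_i}(f)$ for $i\le K$, and set $\bar f_P=\frac1K\sum_if_{P,i}$.
   - Draw $\theta\sim\mathrm{Lap}(2/\varepsilon_0)$ and $\zeta\sim\mathrm{Lap}(1/(K\varepsilon_0))$.
3. For $t=1,\dots,T$:
   - Draw $\eta_t\sim\mathrm{Lap}(4/\varepsilon_0)$. Call a point $x$ *flagged* if $|P|<R$ and $\sum_jv(W_j,P,x)+\eta_t\ge k/2+\theta$.
   - For flagged $x$, let $h_t(x)$ be $\bar f_P(x)+\zeta$ clipped to $[0,1]$. For all other $x$, let $h_t(x)=g_P(x)$.
   - Receive $x_t$ and answer $h_t(x_t)$.
   - If $x_t$ is flagged, append $(x_t,b)$ to $P$. Here $b$ is drawn among the labels with $V_P^{x_t,b}\neq\emptyset$, with probability proportional to $\exp\big(-\frac{\varepsilon_0}{2}Km\min_{f\in V_P^{x_t,b}}L_S(f)\big)$.

---

**Theorem 2.** *Let $\varepsilon,\alpha,\beta\in(0,1)$ and $w\le\alpha/4$. Set $a=\alpha/(1000q)$, and let $m\ge a^{-2}$ be an integer with $\mathfrak r_m\le a$. For every $T$, the other parameters can be chosen so that Algorithm 1 is $(\alpha,\beta)$-accurate and $(\varepsilon,0)$-private with*
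$$n=O\!\left(\frac{m^2}{\varepsilon}\Big(\log T+\frac1\alpha\log\frac m\beta\Big)\right).$$
*For $\delta>0$, they can be chosen so that it is $(\alpha,\beta)$-accurate and $(\varepsilon,\delta)$-private with*
$$n=\widetilde O\!\left(\frac{m^{3/2}}{\varepsilon}\Big(\log T+\frac1\alpha\Big)\right).$$
*In both cases, each round uses $\mathrm{poly}(n)$ time and oracle calls, and the number of labels used does not depend on $T$.*

For a binary class of VC dimension $d\ge1$ we may take $m=O(d/\alpha^2)$. The two bounds become
$$\widetilde O\!\left(\frac{d^2\log T}{\varepsilon\alpha^4}+\frac{d^2}{\varepsilon\alpha^5}\right)\qquad\text{and}\qquad\widetilde O\!\left(\frac{d^{3/2}\log T}{\varepsilon\alpha^3}+\frac{d^{3/2}}{\varepsilon\alpha^4}\right).$$
For a real-valued class, take $w=\alpha/4$. Then $O(\log T)$ samples suffice whenever $\mathfrak r_m\to0$. If $\mathfrak r_m\le\sqrt{d/m}$ for all $m$, we may take $m=O(d/\alpha^4)$.

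## 4 Analysis Techniques

This section states the ingredients of Theorem 2 and explains how they fit together. Complete proofs are in Appendices A and B. Throughout, $m\ge a^{-2}$ and $\mathfrak r_m\le a$.

### 4.1 Analysis of the Potential

The main step shows that any two hypotheses in a version space nearly agree on the points that fail to lower its potential.

**Proposition 1.** *Fix $V\subseteq\mathcal F$ and $f,f'\in V$. If $W$ is a random probe and $x\sim\nu_x$ is independent of it, then*
$$\mathbb E\Big[\big(|f(x)-f'(x)|-2w\big)_+\,\mathbf 1\{\Gamma_W(V,x)<a/2\}\Big]\le12qa .$$

To prove this, we add $x$ to the probe. If some label of $x$ is cheap to impose, then with probability $1/(2q)$ the new perturbation term favors that label, and the maximizer has small spread at $x$. But the maximizer cannot have small spread at many probe points where $f$ and $f'$ differ, since mixing in $f$ and $f'$ would improve it. Exchangeability of $x$ with the other probe points gives the bound.

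The perturbation is necessary. Let $\nu_x$ be nonatomic, and let $V$ consist of the zero function and the indicators of complements of single points. Without the perturbation, imposing $f(x)=0$ at a fresh point costs nothing, even though members of $V$ disagree almost everywhere.

The potential also has a small range and can be computed efficiently.

**Lemma 1.** *For $k$ independent random probes, with probability at least $1-e^{-k/8}$, every nonempty $V\subseteq\mathcal F$ satisfies*
$$\sum_{j=1}^k\big(\Phi_{W_j}(\mathcal F)-\Phi_{W_j}(V)\big)\le3amk .$$

**Lemma 2.** *If $V_P\neq\emptyset$, a vote satisfying (2) can be computed deterministically in polynomial time with $O(qm^2a^{-2}\log(q+1))$ oracle calls.*

Unless the noise is unusually large, a flagged query has at least $k/4$ votes. It therefore lowers the total potential by at least $ka/16$, whichever label is committed. By Lemma 1, at most $48m$ queries are ever flagged. This bound does not depend on $T$ or on the analyst.

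### 4.2 Privacy Analysis

Within a phase, the data are used for one run of AboveThreshold, one noisy answer and one choice of label. Call the transcript, together with the flags and the committed labels, the *extended transcript*.

**Lemma 3.** *For every deterministic analyst, the extended transcript is a function of an adaptive composition of at most $3R$ mechanisms. Each is $(\varepsilon_0,0)$-private with respect to replacing one example of $S$ or one entire probe.*

### 4.3 Accuracy Guarantees

Each commitment raises the best empirical loss in the version space only slightly, so $\bar f_P$ remains nearly optimal. Proposition 1 suggests that $g_P$ is close to $\bar f_P$ on unflagged points. However, it concerns a fixed version space, while $V_P$ depends on the probes. We use privacy to control this dependence, through a version of the moment argument of [DFHPRR15].

**Lemma 4.** *Let $W,W_1,\dots,W_k$ be i.i.d., let $\Lambda\ge1$ be an integer, and let $\kappa>0$. Suppose a mechanism is $(1,\kappa^\Lambda)$-private in the records $W_1,\dots,W_k$. Suppose also that each of its possible outputs is a $[0,1]$-valued function $\phi$ with $\mathbb E_W\phi(W)\le\kappa$. Then its output satisfies*
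$$\mathbb P\Big(\sum_{j=1}^k\phi(W_j)\ge\Lambda+e^2k\kappa\Big)\le2e^{-\Lambda}.$$

Appendix B combines these statements to prove Theorem 2.

## 5 A Lower Bound

Under pure privacy, the logarithmic dependence on $T$ cannot be improved. The proof, in Appendix C, uses lines over a finite field. Feldman and Xiao [FX15] showed that this class is hard for pure private learning.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for every $d\ge2$, some binary class of VC dimension at most $d$ has the following property. Let $\varepsilon\le1$, $\alpha\le1/500$ and $M=\min\{T/d,\varepsilon/\delta\}\ge C$. Then every $(\varepsilon,\delta)$-private, $(\alpha,1/2)$-accurate predictor for $T$ queries needs*
$$n\ge\frac{c\,d\log M}{\varepsilon\alpha}.$$
*This holds even for realizable distributions and non-adaptive queries.*

Thus, for fixed $d\geq 2$, $\varepsilon$ and small $\alpha$, the worst-case sample complexity of pure private prediction is $\Theta(\log T)$, whether or not the queries are adaptive. We do not determine the optimal exponents of $d$ and $1/\alpha$. We also leave open whether $\log T$ is necessary when $\log(1/\delta)$ is much smaller than $\log T$.

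## A Properties of the Potential

### A.1 Proof of Proposition 1

Put $N=m+1$ and $z_N=x$, and draw a fresh uniform label $b_N$ and sign $\xi_N$. The $N$ triples $(z_i,b_i,\xi_i)$ are i.i.d. Define
$$\omega(\pi)=\sum_{i=1}^N\xi_i\,r_{b_i}(\pi,z_i),\qquad\Psi(\pi)=\frac12\sum_{i=1}^N\min\{\mathrm{sp}(\pi,z_i),a\}+\omega(\pi).$$
The function $\Psi$ depends only on the multiset of triples. Let $\hat\pi$ be a maximizer over $\Delta(V)$, chosen as a function of that multiset. Write
$$D(z)=\big(|f(z)-f'(z)|-2w\big)_+,\qquad I=\{i\le N:\mathrm{sp}(\hat\pi,z_i)<a\}.$$

**Step 1: $f$ and $f'$ nearly agree where the spread is small.** Let $\pi'$ put mass $1/2$ on each of $f$ and $f'$. By the triangle inequality, $\rho_b(f(z))+\rho_b(f'(z))\ge D(z)$ for every $b$. Hence $\mathrm{sp}(\pi',z)\ge D(z)/2$. For $\pi_\lambda=(1-\lambda)\hat\pi+\lambda\pi'$, concavity gives
$$\mathrm{sp}(\pi_\lambda,z_i)\ge(1-\lambda)\,\mathrm{sp}(\hat\pi,z_i)+\lambda D(z_i)/2 .$$
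If $i\in I$, the right side is below $a$ for all small $\lambda>0$. If $i\notin I$, it is at least $(1-\lambda)a$. In both cases, for small $\lambda>0$,
$$\min\{\mathrm{sp}(\pi_\lambda,z_i),a\}\ge\min\{\mathrm{sp}(\hat\pi,z_i),a\}-\lambda a+\frac\lambda2D(z_i)\mathbf 1\{i\in I\}.$$
Since $\omega$ is linear and $\hat\pi$ is optimal,
$$0\ge\frac{\Psi(\pi_\lambda)-\Psi(\hat\pi)}{\lambda}\ge\frac14\sum_{i\in I}D(z_i)-\frac{aN}2+\omega(\pi')-\omega(\hat\pi).$$
We have $\mathbb E\,\omega(\pi')=0$ because $\pi'$ is fixed. Each $\rho_b$ is $1$-Lipschitz, so contraction gives $\mathbb E\,\omega(\hat\pi)\le N\mathfrak r_N\le aN$. Therefore $\mathbb E\sum_{i\in I}D(z_i)\le6aN$. The pairs $(z_i,\hat\pi)$ all have the same law, so
$$\mathbb E\big[D(x)\mathbf 1\{N\in I\}\big]\le6a.\tag{3}$$

**Step 2: a cheap label forces small spread.** Let $b^\star$ maximize $\Phi_W(V^{x,b})$, with ties broken as a function of $(W,x)$. Given $(W,x)$, the event $E=\{b_N=b^\star,\ \xi_N=-1\}$ has probability $1/(2q)$. On $E$, the contribution of the last triple to $\Psi(\pi)$ is
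$$\tfrac12\min\{\mathrm{sp}(\pi,x),a\}-r_{b^\star}(\pi,x).$$
This is zero for $\pi\in\Delta(V^{x,b^\star})$. For every $\pi$ it is at most $-\mathrm{sp}(\pi,x)/2$, because $r_{b^\star}\ge\mathrm{sp}$. Thus, on $E$,
$$\Phi_W(V^{x,b^\star})\le\Psi(\hat\pi)\le\Phi_W(V)-\mathrm{sp}(\hat\pi,x)/2 .$$
This says that $\mathrm{sp}(\hat\pi,x)\le2\Gamma_W(V,x)$. So $E$ and $\Gamma_W(V,x)<a/2$ together imply $N\in I$. By (3),
$$\frac1{2q}\,\mathbb E\big[D(x)\mathbf 1\{\Gamma_W(V,x)<a/2\}\big]\le6a.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

For a probe $W$, let
$$\Omega(W)=\max_{f,f'\in\mathcal F}\sum_{i=1}^m\xi_i\big(\rho_{b_i}(f(z_i))-\rho_{b_i}(f'(z_i))\big).$$
The spread terms in (1) sum to a number in $[0,am/2]$. Hence $\Phi_W(\mathcal F)-\Phi_W(V)\le am/2+\Omega(W)$ for every nonempty $V$.

Contraction gives $\mathbb E\,\Omega(W)\le2am$. Replacing one of the $mk$ independent triples changes $\sum_j\Omega(W_j)$ by at most $2$. By McDiarmid's inequality,
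$$\mathbb P\Big(\sum_j\Omega(W_j)>\tfrac52amk\Big)\le e^{-a^2mk/8}\le e^{-k/8}.\qquad\blacksquare$$

### A.3 Proof of Lemma 2

A constraint $\rho_b(f(x))=0$ can be passed to the oracle as a loss that equals a sufficiently large constant when the constraint is violated, and zero otherwise. So one call either optimizes over a version space $V$ or shows that $V$ is empty.

Suppose $V\neq\emptyset$. Add a symbol $\bot$ with $r_\bot\equiv a$. For distributions $p_1,\dots,p_m$ on $B\cup\{\bot\}$, set
$$G(\pi,p)=\sum_{i=1}^m\Big(\tfrac12\,\mathbb E_{b\sim p_i}r_b(\pi,z_i)+\xi_i\,r_{b_i}(\pi,z_i)\Big).$$
Then $\Phi_W(V)=\max_{\pi\in\Delta(V)}\min_pG(\pi,p)$.

For $J$ steps, update each $p_i$ by exponential weights. At step $s$, let $\pi^s$ be a best response to $p^s$. It can be taken to be a point mass and costs one oracle call. With $q+1$ experts and losses in $[0,1]$, the average regret is at most $\sqrt{\ln(q+1)/(2J)}$ [CL06, Theorem 2.2]. Writing $\bar\pi$ for the average of the $\pi^s$, we obtain
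$$\Phi_W(V)\le\frac1J\sum_sG(\pi^s,p^s)\le\min_pG(\bar\pi,p)+\frac m2\sqrt{\frac{\ln(q+1)}{2J}} .$$
For $J=\lceil8m^2a^{-2}\ln(q+1)\rceil$, the average therefore lies in $[\Phi_W(V),\Phi_W(V)+a/8]$.

Apply this to $V_P$ and to each nonempty $V_P^{x,b}$. The result is an estimate within $a/8$ of $\Gamma_W(V_P,x)$. Voting $1$ exactly when the estimate is at least $3a/8$ satisfies (2). $\blacksquare$

## B Analysis of Algorithm 1

### B.1 Proof of Lemma 3

The list $P$ at the start of a phase is determined by the extended transcript so far. The unflagged answers depend only on $P$ and the queries. A phase with $|P|<R$ uses the data in at most three ways.

1. Its flags are the output of AboveThreshold on the vote counts. Replacing a probe changes each count by at most $1$.
2. Its flagged answer is a clipped Laplace mechanism. Replacing an example of $S$ changes only one $f_{P,i}$, so $\bar f_P(x_t)$ has sensitivity $1/K$. The noise $\zeta$ affects no earlier output.
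3. Its committed label comes from the exponential mechanism. The candidate labels depend only on $(P,x_t)$, and each score $Km\min_fL_S(f)$ has sensitivity $1$.

Once $|P|=R$, the answers no longer depend on the data. $\blacksquare$

### B.2 Proof of Lemma 4

Fix a set $A$ of $\Lambda$ indices. Let $\phi'$ be the output when the records in $A$ are replaced by fresh copies, so that $\phi'$ is independent of $(W_j)_{j\in A}$. Applying group privacy conditionally on both inputs gives
$$\mathbb E\prod_{j\in A}\phi(W_j)\le e^\Lambda\Big(\mathbb E\prod_{j\in A}\phi'(W_j)+\kappa^\Lambda\Big)\le2(e\kappa)^\Lambda .$$
Let $\Sigma=\sum_j\phi(W_j)$. Since each term lies in $[0,1]$, the sum of these products over ordered $\Lambda$-tuples of distinct indices is at least $(\Sigma-\Lambda)_+^\Lambda$. Thus $\mathbb E(\Sigma-\Lambda)_+^\Lambda\le2(ek\kappa)^\Lambda$, and Markov's inequality gives the claim. $\blacksquare$

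### B.3 Concluding the Proof of Theorem 2

**Parameters.** Set
$$R=49m,\qquad\kappa=12qa,\qquad\Lambda=\lceil\ln(8qR/\beta)\rceil,\qquad\delta_0=\min\{\delta,\kappa^\Lambda\}.$$
Let $\varepsilon_0=\varepsilon/(3R)$ if $\delta=0$, and $\varepsilon_0=\varepsilon/\sqrt{24R\ln(1/\delta_0)}$ otherwise. Finally, set
$$k=\Big\lceil\frac{32(\Lambda+\ln T)}{\varepsilon_0}\Big\rceil,\qquad K=\Big\lceil\frac{100\Lambda}{qa\,\varepsilon_0}\Big\rceil .$$
Since $qa=\alpha/1000$ and $q\le m$, the sample size $n=m(k+K)$ is as claimed. Only $mK$ labels are used. The running time follows from Lemma 2. We will also use that $1/\varepsilon_0\ge\sqrt m\ge1/a$, which gives $\Lambda/k\le a/32$.

**Privacy.** Condition on the analyst's coins and on the labels and signs in the probes. By Lemma 3 and composition, the extended transcript is $(\varepsilon,\delta_0)$-private. For $\delta=0$ this is immediate. For $\delta>0$, the first term of the composition bound equals $\varepsilon/2$, and the second is at most $6R\varepsilon_0^2\le\varepsilon/2$. The same guarantee holds for replacing an entire probe.

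**Good events.** Fix $\nu$ and an analyst. For a block $S_i$, let
$$U_i=\sup_{f,f'\in\mathcal F}\big[(L-L_{S_i})(f)-(L-L_{S_i})(f')\big].$$
For a list $P$ with $V_P\neq\emptyset$ and a probe $W$, let
$$\phi_P(W)=\mathbb E_{x\sim\nu_x}\Big[\frac1K\sum_{i=1}^K\big(|g_P(x)-f_{P,i}(x)|-2w\big)_+\,\big(1-v(W,P,x)\big)\Big].$$
We need six events.

1. *Every $\eta_t$, and $\theta$ in each of the first $R$ phases, has absolute value at most $k/8$.* By the Laplace tail bound, this fails with probability at most $(R+1)e^{-\Lambda}$.

2. *In each of the first $R$ phases, $|\zeta|\le qa/100$.* This fails with probability at most $Re^{-\Lambda}$.

3. *Each commitment raises $Km\min_{f\in V_P}L_S(f)$ by at most $2\Lambda/\varepsilon_0$.* Some label does not raise it at all, since the sets $V_P^{x,b}$ cover $V_P$. A label that raises it by more than $2\Lambda/\varepsilon_0$ therefore has probability at most $e^{-\Lambda}$. The event fails with probability at most $qRe^{-\Lambda}$.

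4. *The conclusion of Lemma 1 holds.* This fails with probability at most $e^{-k/8}\le e^{-\Lambda}$.

5. *The average $\frac1K\sum_iU_i$ is at most $5a$.* Symmetrization and contraction give $\mathbb EU_i\le4\mathfrak r_m\le4a$. One example changes the average by at most $2/(Km)$. By McDiarmid's inequality, the event fails with probability at most $e^{-a^2Km/2}\le e^{-\Lambda}$.

6. *In each of the first $R$ phases, $\sum_j\phi_P(W_j)\le\Lambda+e^2k\kappa$.* Condition on $S$, which is independent of the probes. For every fixed $P$, Proposition 1 and (2) give $\mathbb E_W\phi_P(W)\le\kappa$. Let $P_r$ be the list in phase $r$, or the final list if there are fewer phases. Then $\phi_{P_r}$ is a function of the extended transcript, so it is $(1,\kappa^\Lambda)$-private in the probes. By Lemma 4, the event fails with probability at most $2Re^{-\Lambda}$.

The failure probabilities sum to at most $8qRe^{-\Lambda}\le\beta$. Assume from now on that all six events hold.

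**The number of flags.** By event 1, a flagged query has at least $k/4$ votes. By (2) and the monotonicity of each $\Phi_{W_j}$, its commitment lowers $\sum_j\Phi_{W_j}(V_P)$ by at least $ka/16$. The version space is never empty, so event 4 gives $|P|\le48m<R$ throughout.

**The average is accurate.** Fix a round $t$ with current list $P$. By event 3,
$$\min_{V_P}L_S-\min_{\mathcal F}L_S\le\frac{2R\Lambda}{\varepsilon_0Km}\le qa .$$
Also $\frac1K\sum_iL_{S_i}(f_{P,i})\le\min_{V_P}L_S$. For every $f\in\mathcal F$, convexity and event 5 now give
$$L(\bar f_P)-L(f)\le\frac1K\sum_i\big(L_{S_i}(f_{P,i})-L_{S_i}(f)+U_i\big)\le qa+5a.\tag{4}$$

**The hypothesis is close to the average.** At a flagged point, $|h_t-\bar f_P|\le|\zeta|\le qa/100$. At an unflagged point $x$,
$$|h_t(x)-\bar f_P(x)|\le2w+\frac1K\sum_i\big(|g_P(x)-f_{P,i}(x)|-2w\big)_+ .$$
Since $|P|<R$, event 1 shows that an unflagged point has at most $3k/4$ votes. Hence
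$$\mathbf 1\{x\text{ is unflagged}\}\le\frac4k\sum_j\big(1-v(W_j,P,x)\big).$$
Integrating over $x$ and using event 6, we get
$$\mathbb E_{\nu_x}|h_t-\bar f_P|\le\frac{qa}{100}+2w+\frac4k\sum_j\phi_P(W_j)\le\frac{qa}{100}+2w+\frac a8+48e^2qa\le2w+356qa .$$
The loss is $1$-Lipschitz, so with (4),
$$L(h_t)\le L^\star+2w+362qa\le L^\star+\alpha .$$
This holds in every round. $\blacksquare$

## C Proof of Theorem 3

**The class.** Let $r=\lfloor d/2\rfloor$. The domain consists of a point $\star$ and, for each prime $p$, of $r$ disjoint copies of the plane $\mathbb F_p^2$. A function is specified by a prime and by one non-vertical line in each of that prime's planes. It equals $1$ exactly on those lines.

A shattered set admits the all-ones labeling, so it belongs to a single prime and its points in any one plane are collinear. No line contains exactly two of three collinear points. The VC dimension is therefore at most $2r\le d$.

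**The distribution.** Since $T/d\ge C$, Bertrand's postulate gives a prime $p$ with $\frac12\sqrt{T/(5r)}\le p\le\sqrt{T/(5r)}$. Draw independent uniform non-vertical lines $\lambda_1,\dots,\lambda_r$ in its planes, and let $f$ be the resulting target.

Put $\gamma=500\alpha$. The marginal $\nu_x$ gives mass $1-\gamma$ to $\star$ and mass $\gamma/r$ to each plane. Within plane $j$, half of the mass is uniform on $\lambda_j$ and half is uniform on its complement. Labels are given by $f$.

**Extracting a hypothesis.** Let $N=rp^2$. The analyst asks $5N\le T$ independent uniform points from the $r$ planes. Define $\hat h(x)$ to be the first answer given at $x$, or $0$ if $x$ is never asked. Let $G$ be the event that $L(h_t)\le\alpha$ for all $t$, so that $\mathbb P(G)\ge1/2$.

The query $x_t$ is independent of $h_t$ and of the lines. Each point of the planes is missed with probability at most $e^{-5}$. Hence
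$$\mathbb E\big[L(\hat h)\mathbf 1_G\big]\le\sum_{t=1}^{5N}\mathbb E\Big[\mathbf 1\{L(h_t)\le\alpha\}\,\nu_x(x_t)\,|h_t(x_t)-f(x_t)|\Big]+\gamma e^{-5}\le5\alpha+\gamma e^{-5}\le\frac\gamma{50}.$$
Let $L_j$ be the error of $\hat h$ conditional on plane $j$, so that $L(\hat h)=\frac\gamma r\sum_jL_j$. Some $j$ has $\mathbb E[L_j\mathbf 1_G]\le1/50$. For this $j$, Markov's inequality gives
$$\mathbb P(L_j<1/4)\ge\frac12-\frac4{50}>\frac25.\tag{5}$$

**A fixed hypothesis fits few lines.** Fix any $[0,1]$-valued function on plane $j$. Let $A$, $A'$ and $\bar A$ be its averages on $\lambda_j$, off $\lambda_j$, and on the whole plane. Its conditional error is $(1-A+A')/2$. If this is below $1/4$, then
$$A-\bar A=(1-1/p)(A-A')>1/4 .$$
The $p$ points of a random non-vertical line are uniform in their columns and pairwise independent. So $\mathbb EA=\bar A$ and $\mathrm{Var}(A)\le1/(4p)$. By Chebyshev's inequality, the conditional error is below $1/4$ with probability at most $4/p$ over $\lambda_j$.

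**Applying privacy.** Form $\mathcal D'$ from $\mathcal D$ by replacing each example in plane $j$ with $(\star,0)$. Then $\mathcal D'$ is independent of $\lambda_j$. When the predictor is run on $\mathcal D'$, we therefore have $L_j<1/4$ with probability at most $4/p$.

By Markov's inequality, with probability at least $4/5$ the two datasets differ in at most $s=5n\gamma/r$ examples. Apply group privacy conditionally on the lines and on both datasets. With (5), this gives
$$\frac15\le e^{\varepsilon s}\Big(\frac4p+\frac\delta\varepsilon\Big),\qquad\text{so}\qquad n\ge\frac{r}{2500\,\varepsilon\alpha}\ln\frac1{20/p+5\delta/\varepsilon}.$$
Finally, $20/p+5\delta/\varepsilon=O(M^{-1/2})$ and $r\ge d/3$. The theorem follows once $C$ is large enough. $\blacksquare$
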